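# On the Strength of Bilinear Covering Inequalities for the Trim-Loss Problem: An Asymptotic Approximation Scheme with a Tight Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the trim-loss problem, in which given demands must be met or exceeded from as few rolls as possible with at most $n$ cutting patterns. We convexify each bilinear covering constraint separately, in a space indexed by patterns and their multiplicities. Suppose that this relaxation has finite value $\rho$, and let $0<\epsilon\le 1$. We find, in time polynomial in the input length, $n$ and $1/\epsilon$, a solution with at most $n+O(\epsilon^{-2}\log^4(2n/\epsilon))$ patterns and $(1+\epsilon)\rho+O(\log^2(2/\epsilon))$ rolls. The exponent two of $1/\epsilon$ cannot be lowered for this relaxation. Unless P = NP, it cannot be lowered by any polynomial-time algorithm. We also obtain an asymptotic fully polynomial approximation scheme for cutting stock with setup costs. For a fixed positive setup cost and optimal value $Z^*$, the worst-case additive gap of the relaxation is $(Z^*)^{2/3}$ up to a polylogarithmic factor.

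**Keywords** Mixed-integer programming · trim loss · bilinear covering set · convex hull · integrality gap · approximation scheme

## 1 Introduction

We study relaxations of the trim-loss problem

$$
\begin{aligned}
\min\ & \sum_{i=1}^n y_i\\
\text{s.t. } & \sum_{i=1}^n x_{ij}y_i\ge d_j, && j\in F,\\
& \sum_{j\in F} l_jx_{ij}\le L, && i=1,\dots,n,\\
& x_{ij},\,y_i\in\mathbb Z_+ .
\end{aligned}\tag{CS}
$$

Order $j\in F$ asks for $d_j$ pieces of width $l_j$, to be cut from rolls of width $L$. The $i$th pattern contains $x_{ij}$ pieces of order $j$ and is applied to $y_i$ rolls. Every change of pattern requires a setup of the machine, which is the reason for the limit $n$.

Each demand constraint defines a bilinear covering set. Tawarmalani et al. [21] described its convex hull. Rahman and Mahajan [20] studied the facets of the mixed-integer version as disjunctive cuts and applied them to (CS). The resulting bounds can be very small: for one benchmark with 50 orders they report 0.413 rolls. They asked whether the facets of split-rank one always give the same bound as all facets, and they left open the problem of finding strong valid inequalities for the trim-loss problem.

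The two bounds do always agree, and both can be too small by a factor $n/4$ (Proposition 1). Our main result is that inequalities from single demand constraints are nevertheless enough asymptotically, in a different space of variables. We use one variable for each pair of a pattern and a multiplicity, and impose the convex hull of each demand constraint there. If this relaxation has finite value $\rho$, then for $0<\epsilon\le1$ we find a solution with at most

$$
n+O\!\left(\epsilon^{-2}\log^4(2n/\epsilon)\right)\ \text{patterns}\qquad\text{and}\qquad(1+\epsilon)\rho+O\!\left(\log^2(2/\epsilon)\right)\ \text{rolls}
$$

(Theorem 1). The error terms do not depend on the number of orders, the widths or the demands. The algorithm is deterministic and polynomial in the input length, $n$ and $1/\epsilon$.

The exponent of $1/\epsilon$ is tight. On some instances, $\Omega(\epsilon^{-2})$ extra patterns are needed to come this close to $\rho$ (Theorem 2). For every fixed $\delta>0$ it is strongly NP-hard to come this close to the optimum of (CS) with $\epsilon^{-2+\delta}$ extra patterns (Theorem 3).

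If setups have a fixed positive cost instead of a limit, the corresponding additive error has exponent $2/3$ in the optimal value (Theorem 4). Without setup costs, the additive gap of the Gilmore–Gomory relaxation [10] is at most logarithmic [12].

Overproduction is allowed throughout, as it is in (CS). Remark 1 shows that the rounding result fails without it.

The number of patterns has a large literature, mostly computational; see for example [6]. McDiarmid [17] proved that minimizing it is strongly NP-hard. The variables that we use are due to Vanderbeck [22], who strengthened his formulation with superadditive cuts from single rows. Further cuts were given in [3], and linear relaxations were compared in [2]. Bounds on the number of patterns in terms of the number of orders appear in [8, 14]. In particular, Jansen, Ohnesorge and Pirotton [14] show that $O(|F|)$ patterns suffice if one extra roll is allowed. Such bounds do not compare a solution with the best one for a prescribed $n$. We know of no earlier asymptotic approximation scheme for (CS) or for its version with setup costs.

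Several tools are borrowed. We use the bin packing algorithm of Karmarkar and Karp [15] and their method of approximate separation. Our relaxation has two levels, like the module configuration programs of [13]. We sparsify by the pigeonhole argument of [8], round iteratively in the manner of [4, 15], and control partial sums in the order of widths as in [7]. Progression-free sets have been used before in numerical reductions, for example in [1].

We write $\mathbb N$ for the positive integers and $\mathbb Z_+$ for the nonnegative integers. Logarithms have base two. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed. We scale $L$ to one, except in Section 5.

## 2 Definitions and standard tools

An instance $I$ is a list of orders $j\in F$ with rational widths $l_j\in(0,1]$ and demands $d_j\in\mathbb N$. Orders of equal width are allowed and are treated as different products. Put $D=\max_j d_j$.

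**Definition 1 (Plan)** A *pattern* is a vector $a\in\mathbb Z_+^F$ with $\sum_j l_ja_j\le1$. A *run* is a pair $(a,h)$ of a pattern and a *length* $h\in\mathbb N$. It uses $h$ rolls. A *plan* is a finite list of runs $(a^i,h_i)$ with $\sum_i h_ia^i\ge d$.

The optimal value $\mathrm{OPT}(n)$ of (CS) is the least number of rolls in a plan with at most $n$ runs. Runs with the same pattern can be merged, so limiting runs is the same as limiting distinct patterns. Infeasible problems have value $\infty$.

We picture a run $(a,h)$ as a stack of $h$ rolls. It contains $a_j$ *strips* of order $j$, each of width $l_j$ and length $h$. An order is satisfied when its strips have total length at least its demand.

**Definition 2 (Cover)** A *cover* of $d\in\mathbb N$ is a finitely supported vector $v=(v_h)_{h\in\mathbb N}$ of nonnegative integers with $\sum_h hv_h\ge d$. We denote the convex hull of the covers of $d$ by $C(d)$.

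**Definition 3 (Fractional Plan)** For finitely supported rational weights $\lambda_{a,h}\ge0$ on runs, let

$$
\operatorname{runs}(\lambda)=\sum_{a,h}\lambda_{a,h},\qquad \operatorname{rolls}(\lambda)=\sum_{a,h}h\lambda_{a,h},\qquad z_{jh}=\sum_a a_j\lambda_{a,h}.
$$

We call $\lambda$ a *fractional plan* if $z_j=(z_{jh})_{h\in\mathbb N}$ lies in $C(d_j)$ for every $j\in F$.

Our relaxation is

$$
\rho(n)=\min\{\operatorname{rolls}(\lambda):\ \lambda\text{ is a fractional plan},\ \operatorname{runs}(\lambda)\le n\}.\tag{R}
$$

Clearly $\rho(n)\le\mathrm{OPT}(n)$. Lowering all lengths above $D$ to $D$ preserves the covers of each $d_j$. Hence (R) is a finite rational linear program, and $\rho(n)\le nD$ whenever it is feasible.

The set $C(d)$ is described by $z\ge0$ and the inequalities $\sum_h\pi(h)z_h\ge\pi(d)$, where $\pi$ ranges over the nondecreasing subadditive functions with $\pi(0)=0$. This is classical subadditive duality [18]. In the variables of (CS), these inequalities read

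$$
\sum_{i=1}^n x_{ij}\,\pi(y_i)\ge\pi(d_j).\tag{1}
$$

Each involves a single demand constraint and becomes linear in $\lambda$.

For $r\in\mathbb Z_+^F$, the *Gilmore–Gomory value* $\mathrm{GG}(r)$ is the least total weight of a nonnegative combination of patterns that is at least $r$. Giving pattern $a$ the weight $\sum_h h\lambda_{a,h}$ shows that

$$
\sum_j l_jd_j\le \mathrm{GG}(d)\le\rho(n).\tag{2}
$$

Karmarkar and Karp [15] pack any explicitly listed collection $r$ of pieces into $\mathrm{GG}(r)+O(\log^2(2+\mathrm{GG}(r)))$ patterns in deterministic polynomial time. We need the following standard consequence, proved in the Appendix.

**Lemma 1** *Let $\nu\ge2$ be an integer, let $0\le\tau\le\nu$, and let $r\in\mathbb Z_+^F$ satisfy $\sum_j l_jr_j\le\tau$. There is an algorithm, polynomial in the input length and $\nu$, that packs the pieces $r$ into patterns. If the pieces wider than $1/\nu$ have Gilmore–Gomory value at most $\tau$, it uses at most $\tau+O(\log^2\nu)$ patterns.*

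## 3 Two properties of the relaxations

We first show why the original variables are not suitable. With $y$ continuous, the nontrivial facets of the convex hull of the $j$th demand constraint are [20, 21]

$$
\sum_{i=1}^n\left(\frac{x_{ij}}{2t_i-1}+\frac{t_i(t_i-1)\,y_i}{d_j(2t_i-1)}\right)\ge1,\qquad t\in\mathbb N^n.\tag{3}
$$

The rank-one facets of [20] are those with $t_1=\dots=t_n$. Let $\zeta(n)$ be the infimum of $\sum_i y_i$ subject to (3), the knapsack constraints of (CS), $0\le x_{ij}\le\lfloor1/l_j\rfloor$ and $y\ge0$. Define $\zeta_1(n)$ in the same way with only the rank-one facets.

**Proposition 1** *We always have $\zeta_1(n)=\zeta(n)$. If $n\ge4\sum_j l_j$, then $\zeta(n)\le\frac4n\sum_j l_jd_j\le\frac4n\rho(n)$.*

*Proof* Take a point feasible for $\zeta_1(n)$, and replace each block $(x_i,y_i)$ by the mean of the $n$ blocks. Feasibility and the objective value are preserved. The rank-one facets now say that every possible summand in (3) is at least $1/n$. Thus all inequalities (3) hold.

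For the second claim, put $Y=\frac4n\sum_j l_jd_j$ and $X_j=\lceil d_j/Y\rceil$. Consider the point $x_{ij}=X_j/n$, $y_i=Y/n$. Since $\sum_j l_jX_j\le n/4+n/4$, the knapsack constraints hold and $x_{ij}\le1/(2l_j)\le\lfloor1/l_j\rfloor$. The rank-one facets read $X_j+t(t-1)Y/d_j\ge2t-1$. They follow from $Y/d_j\ge1/X_j$ and $(X_j-t)(X_j-t+1)\ge0$. The objective value is $Y$, and (2) completes the proof. □

The relaxation (R) behaves differently, because its points are averages of true plans. Let $qI$ be the instance with $q$ separate copies of each order of $I$.

**Lemma 2**

*(a) If $\lambda$ is a fractional plan for $I$, then for some $q\in\mathbb N$ the instance $qI$ has a plan with $q\operatorname{runs}(\lambda)$ runs and $q\operatorname{rolls}(\lambda)$ rolls.*

*(b) If $qI$ has a plan with $N$ runs and $K$ rolls, then $I$ has a fractional plan with the same set of run lengths, $\operatorname{runs}(\lambda)=N/q$ and $\operatorname{rolls}(\lambda)=K/q$.*

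*Proof* (a) Write $z_j=\sum_v\mu_{jv}v$ as a rational convex combination of covers. Let $q$ be a common denominator of $\lambda$ and $\mu$, and take $q\lambda_{a,h}$ runs $(a,h)$. They contain $qz_{jh}$ strips of order $j$ and length $h$. Assign the cover $v$ to $q\mu_{jv}$ of the copies of order $j$. The copies then ask for exactly the available strips of each length. They all have the same width, so the strips can be distributed among them arbitrarily.

(b) Identify the copies of each order and give every run weight $1/q$. Then $z_j$ is the mean of $q$ covers of $d_j$. □

## 4 Rounding the relaxation

We prove the main result with an additional parameter $k$. The case $k=1$ is the one described in the introduction.

**Theorem 1** *Let $n\in\mathbb N$ and $0<\epsilon\le1$, and let $k$ be an integer with $1\le k\le\log(2/\epsilon)$. There is a deterministic algorithm, polynomial in the encoding length of $I$, $n$ and $1/\epsilon$, that either reports correctly that $\rho(n)=\infty$, or returns an integer $K\le\lceil\rho(n)\rceil\le \mathrm{OPT}(n)$ and a plan with at most*

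$$
kn+O\!\left(k\,\epsilon^{-1-1/k}\log^4(2n/\epsilon)\right)\ \text{runs}\quad\text{and}\quad(1+\epsilon)K+O\!\left(\log^2(2/\epsilon)\right)\ \text{rolls}.\tag{4}
$$

We construct a test that takes $K\in\mathbb N$ and either returns a plan satisfying (4) or *rejects*. It rejects only if $\rho(n)>K$.

The test first divides the orders until any one of them can be produced cheaply by a run of its own. It then selects a cover for all but a few orders, so that the strips of each length can be packed separately. The few remaining orders receive their own runs.

### 4.1 The parameters and the case of few rolls

Let $\eta=1/\lceil C_0/\epsilon\rceil$, where $C_0\ge1$ is an absolute constant chosen at the end. Estimates written in terms of $\eta$ do not depend on $C_0$. Put

$$
\Lambda=\lceil\log(2n/\eta)\rceil,\qquad p=\left\lceil \frac{\log(2/\eta)}{k}\right\rceil,\qquad B=2^p\Lambda^4,\qquad T=\left\lfloor\frac{\eta K}{B}\right\rfloor .
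$$

Then $k\le\Lambda$ and $2^p\le4\eta^{-1/k}$. By (2), we may reject if $\sum_j l_jd_j>K$. Assume from now on that $\sum_j l_jd_j\le K$.

Suppose that $T=0$, so that $K<B/\eta$. Apply Lemma 1 with $r=d$, $\tau=K$ and $\nu=K+1$. If the output exceeds the bound of that lemma, then $\mathrm{GG}(d)>K$ and we reject. Otherwise use each pattern once. The numbers of runs and of rolls are then at most $K+O(\log^2(K+1))$. This quantity is $O(B/\eta)$, and it is at most $(1+\eta)K+O(\log^2(2/\eta))$. Hence (4) holds.

In the rest of the section $T\ge1$, which gives $K/T\le2B/\eta$.

### 4.2 Small orders and few run lengths

Replace each order $j$ by the least possible number of orders of width $l_j$ whose demands sum to $d_j$ and are at most $T\lfloor1/l_j\rfloor$. Call the new instance $I'$. Since $\lfloor1/l_j\rfloor\ge1/(2l_j)$, the number of orders grows by at most

$$
\sum_j\frac{2l_jd_j}{T}\le\frac{2K}{T}.\tag{5}
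$$

A plan for $I'$ gives a plan for $I$. Each order of $I'$ can be satisfied by a single run of length $T$.

Define

$$
n_1=n+\lceil3K/T\rceil,\qquad u=\lceil\eta K/n_1\rceil,\qquad \nu=kn_1+1,
$$

$$
H=\{\,u\,i\,2^e:\ i,e\in\mathbb Z_+,\ 1\le i<2^p,\ i2^e\le2\lceil T/u\rceil\,\}.
$$

The definitions give $u\le T$, $T/u\le n_1$ and $n_1=n+O(B/\eta)$. Consequently

$$
\log\nu=O(\Lambda),\qquad |H|=O(2^p\Lambda),\qquad h\le4T\ \text{ and }\ h/u\le2n_1\ \text{ for all }h\in H.\tag{6}
$$

**Lemma 3** *If $\rho(n)\le K$, then $I'$ has a fractional plan $\lambda$ with all lengths in $H$, $\operatorname{runs}(\lambda)\le kn_1$ and $\operatorname{rolls}(\lambda)\le(1+\eta)^2K$.*

*Proof* By Lemma 2(a), some $qI$ has a plan with at most $qn$ runs and $qK$ rolls. To *break* a run $(a,h)$ is to replace it by $(a,g)$ and $(a,h-g)$ for an integer $0<g<h$. This adds one run, adds no rolls, and only subdivides strips.

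Take an order of $qI$ and lay its strips end to end. Mark the partial sums of the demands of its parts in $qI'$, omitting the full sum. Whenever a mark is interior to a strip, break the run of that strip at the mark. The strips can now be assigned to the parts so that each part is satisfied. Later breaks do not affect this. Doing so for all orders gives a plan for $qI'$, with at most $2qK/T$ breaks by (5). At most $qK/T$ further breaks make all lengths at most $T$. There are now at most $qn_1$ runs.

Round each length up to a multiple $ut$ of $u$. This adds at most $(u-1)qn_1\le\eta qK$ rolls, and $t\le\lceil T/u\rceil$.

Next let $e\ge0$ be least with $t<2^{kp+e}$, and round $t$ up to a multiple $t'$ of $2^e$. If $e=0$, then $t'=t$. Otherwise $t'-t<2^e\le2^{1-kp}t\le\eta t$. The plan now has at most $(1+\eta)^2qK$ rolls.

The integer $t'/2^e$ is at most $2^{kp}$, so it has at most $k$ nonzero digits in base $2^p$. Also $t'\le2\lceil T/u\rceil$. Thus $ut'$ is a sum of at most $k$ elements of $H$. Break each run accordingly and apply Lemma 2(b). □

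From here on, $j$ ranges over the orders of $I'$ and $d_j$ denotes their demands. Let $s$ be the least positive integer with $2^s>2n_1s+1$, so $s=O(\Lambda)$. Call a cover $v$ of $d_j$ *simple* if it is supported on at most $s$ elements of $H$ and $v_h\le\lceil d_j/h\rceil$ for all $h$. The next lemma is proved in the Appendix by the ellipsoid method.

**Lemma 4** *In polynomial time one can either conclude that $\rho(n)>K$, or find weights $\lambda\ge0$ on the runs of $I'$ with lengths in $H$, and probability vectors $\mu_j$ on the simple covers of $d_j$, such that*

$$
\operatorname{runs}(\lambda)\le\nu,\qquad \operatorname{rolls}(\lambda)\le(1+\eta)^3K,\qquad \sum_v\mu_{jv}v\le z_j\ \text{ for all }j.
$$

### 4.3 Selecting the covers

Fix $\lambda$ and $\mu$ from Lemma 4. Call order $j$ *wide* if $l_j>1/\nu$, and *narrow* otherwise. Number the wide orders $1,\dots,m_0$ by nonincreasing width.

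A single cover may contain many strips, so selecting one cover per order can cause large errors. The following lemma removes these errors entirely by setting aside a few orders. Its proof treats entries of different magnitudes separately, so that a large error is cancelled by orders with equally large entries.

**Lemma 5** *In polynomial time one can find a set $X$ of $O(B)$ orders, and a simple cover $v^j$ of $d_j$ for each $j\notin X$, such that for all $h\in H$*

$$
\sum_{j\le i,\ j\notin X}v^j_h\le\sum_{j\le i}z_{jh}\qquad(i=1,\dots,m_0),\tag{7}
$$

$$
\sum_{j\text{ narrow},\ j\notin X}l_jv^j_h\le\sum_{j\text{ narrow}}l_jz_{jh}.\tag{8}
$$

*Proof* **Narrow orders.** Consider the nonnegative vectors on the current support of $\mu$ for these orders that preserve each sum $\sum_v\mu_{jv}=1$ and the $|H|$ sums $\sum_{j\text{ narrow}}\sum_v l_jv_h\mu_{jv}$. At a vertex of this polytope, at most $|H|$ orders have more than one positive entry. Put them in $X$, and give each other narrow order its unique cover. Then (8) holds.

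**Lists for the wide orders.** Every cover contains a strip, so

$$
\sum_j l_j\le\sum_{j,h}l_jz_{jh}\le\operatorname{runs}(\lambda)\le\nu .
$$

Hence $m_0\le\nu^2$. By Carathéodory's theorem we may assume that each $\mu_j$, $j\le m_0$, has at most $|H|+1$ positive entries. A wide order has $d_j\le\nu T$, so its simple covers satisfy $v_h\le\lceil\nu T/u\rceil\le\nu^2$.

For $h\in H$ and each integer $0\le e\le2\log\nu$, let $\mathcal L(h,e)$ be the list of pairs $(j,v)$ with $j$ wide, $\mu_{jv}>0$ and $2^e\le v_h<2^{e+1}$, sorted by $j$. These lists stay fixed while $\mu$ is modified. Each pair lies in at most $s$ lists. The *load* of a subset of $\mathcal L(h,e)$ is the sum of $v_h\mu_{jv}$ over that subset.

**Rounding.** Suppose that $f>0$ entries $\mu_{jv}$ of wide orders are fractional. They belong to at most $f/2$ orders. In every list, divide the fractional pairs into consecutive blocks of exactly $4s$ pairs and a remainder of fewer than $4s$. There are at most $sf/(4s)=f/4$ blocks in total.

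Keep the integral entries fixed. Move the other $f$ entries to a vertex of the polytope that preserves nonnegativity, the sum for each order and the load of each block. There are at most $3f/4$ equations, so at most $3f/4$ entries remain fractional.

An initial segment of $\mathcal L(h,e)$ contains fewer than $4s$ fractional pairs outside the blocks that it contains completely. Its load therefore changes by at most $4s\cdot2^{e+1}$ in this step.

Initially $f\le\nu^2(|H|+1)$, so $\mu$ is integral after $R=O(\Lambda)$ steps. Each wide order $j$ now has one *selected* pair $(j,v^j)$. The load of any initial segment of $\mathcal L(h,e)$ exceeds its original value by at most $8sR\,2^e$.

**Setting orders aside.** In every list, take the first $8sR$ selected pairs, or all of them if there are fewer. Put their orders in $X$.

Consider an initial segment of $\mathcal L(h,e)$ that still contains a selected pair of an order outside $X$. It must contain the first $8sR$ selected pairs of the list, and removing these lowers its load by at least $8sR\,2^e$. Thus, in every initial segment, the load of the orders outside $X$ is at most the original load. Apply this to the segments $\{(j,v):j\le i\}$ and sum over $e$ to obtain (7).

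Finally, by (6),

$$
|X|\le|H|+|H|(1+2\log\nu)\,8sR=O(2^p\Lambda^4)=O(B).\qquad\square
$$

### 4.4 Proof of Theorem 1

If Lemma 4 concludes that $\rho(n)>K$, reject. Otherwise apply Lemma 5. Fix $h\in H$ and put $\tau_h=\sum_a\lambda_{a,h}\le\nu$. Let $r_j=v^j_h$ for $j\notin X$, and $r_j=0$ for $j\in X$. We check the hypotheses of Lemma 1 for $r$ and $\tau_h$.

By (7), a greedy assignment gives numbers $\phi_{ij}\ge0$, $1\le i\le j\le m_0$, with

$$
\sum_j\phi_{ij}\le z_{ih},\qquad\sum_i\phi_{ij}=r_j.
$$

In each pattern $a$ with $\lambda_{a,h}>0$, delete the narrow pieces. Replace each piece of a wide order $i$ by a piece of order $j$ with probability $\phi_{ij}/z_{ih}$, and delete it with the remaining probability. Every outcome is a pattern, because $l_j\le l_i$. The outcomes, weighted by their probabilities times $\lambda_{a,h}$, have total weight $\tau_h$ and supply $r_j$ pieces of each wide order $j$. So the wide pieces have Gilmore–Gomory value at most $\tau_h$.

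The total width of the wide pieces is at most $\sum_{i\le m_0}l_iz_{ih}$. With (8), this gives $\sum_j l_jr_j\le\sum_j l_jz_{jh}\le\tau_h$.

Lemma 1 now packs $r$ into $\tau_h+O(\Lambda^2)$ patterns. Use each as a run of length $h$, and do this for all $h\in H$. Every order $j\notin X$ receives the strips of its cover $v^j$. Give each order in $X$ its own run of length $T$. The resulting plan has at most

$$
\nu+O(|H|\Lambda^2)+|X|=kn+O(kB/\eta)
$$

runs, and at most

$$
(1+\eta)^3K+4T\cdot O(|H|\Lambda^2)+T|X|=(1+\eta)^3K+O(BT)=(1+O(\eta))K
$$

rolls. For a sufficiently large constant $C_0$ these bounds imply (4). This completes the test.

If the test rejects $nD$, then $\rho(n)=\infty$. Otherwise regard $0$ as rejected and use bisection to find an accepted $K$ for which $K-1$ is rejected. Then $\rho(n)>K-1$, so $K\le\lceil\rho(n)\rceil$. □

## 5 The gap between plans and fractional plans

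We now show that the exponent two for $k=1$ is tight. We arrange copies of a small matching problem in a grid. One coordinate changes the widths and the other changes the demands. Splitting an order costs runs, and mixing different copies costs rolls.

### 5.1 A family of instances

An instance $J$ of *numerical three-dimensional matching* consists of disjoint sets $V_1,V_2,V_3$ of $b$ elements each, a target $U\in\mathbb N$, and integer sizes $0\le\xi(e)\le U$ with total $bU$. An *exact triple* has one element from each set and total size $U$. A *matching* is a partition of the elements into exact triples. Deciding whether a matching exists is strongly NP-complete [9].

Let $w_1,\dots,w_G\in\mathbb N$ and $\hat w_1,\dots,\hat w_G\in\{1,\dots,M\}$ satisfy

$$
w_{g_1}+w_{g_2}\le2w_{g_3}\quad\Longrightarrow\quad g_1=g_2=g_3\ \text{ or }\ \hat w_{g_1}+\hat w_{g_2}<2\hat w_{g_3}.\tag{9}
$$

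Two choices of these sequences are made below. Put

$$
\kappa=(1,2,-3),\quad\chi=(1,1,-2),\quad\Omega_1=3U,\quad\Omega_2=7\Omega_1\max_g w_g,\quad\Omega_3=20\Omega_2 .
$$

The rolls have width $L=3\Omega_3+U$. For $e\in V_i$, $1\le g\le G$ and $1\le t\le M$, there is an order $(e,g,t)$ with

$$
\text{width }\ \Omega_3+\kappa_i\Omega_2+\chi_iw_g\Omega_1+\xi(e)\qquad\text{and demand }\ M+t.
$$

The $3b$ orders with the same $(g,t)$ form a *copy* of $J$. Let

$$
n_0=bGM,\qquad K_0=bG\sum_{t=1}^M(M+t)\le2bGM^2 .
$$

Every width exceeds $16\Omega_2$ and $L<61\Omega_2$, so a pattern has at most three pieces. For any three pieces we have $|\sum\xi-U|<\Omega_1$ and $|\Omega_1\sum\chi w+\sum\xi-U|<\Omega_2$. Hence they fit on a roll if and only if

$$
\Big(\sum\kappa,\ \sum\chi w,\ \sum\xi-U\Big)\ \text{ is lexicographically at most }(0,0,0).\tag{10}
$$

Moreover, $\sum\kappa=0$ exactly when there is one piece from each $V_i$.

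There are $3n_0$ orders with total demand $3K_0$. Thus every plan has at least $n_0$ runs with nonzero patterns, and at least $K_0$ rolls.

If pairwise distinct widths are wanted, number the orders $j=1,\dots,m$ and replace $l_j$ by $(3m+1)l_j+j$ and $L$ by $(3m+1)L+3m$. This leaves the set of patterns unchanged, so all results below also hold with distinct widths.

**Lemma 6** *If $J$ has a matching, there is a plan with $n_0$ runs and $K_0$ rolls. If $J$ has no matching, every plan with $n_0+P$ runs and $K_0+E$ rolls satisfies*

$$
6P+60E\ge GM.\tag{11}
$$

*Proof* A matching gives $b$ runs of length $M+t$ for the copy $(g,t)$. This proves the first claim.

Suppose that there is no matching. Call a pattern *pure* if it has one piece from each $V_i$, all with the same $g$. Give order $(e,g,t)$, $e\in V_i$, the price

$$
19M+4M\kappa_i+\chi_i\hat w_g\ \in[5M,28M].
$$

A pure pattern has price $57M$. A pattern with at most two pieces has price at most $56M$, and so does a pattern with three pieces and $\sum\kappa<0$. Any other impure pattern has $\sum\kappa=0$, and has price at most $57M-1$ by (9) and (10). The total price of the demand is $57MK_0$. Therefore at most $57ME$ rolls are cut with impure patterns.

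The plan produces at most $3(K_0+E)$ pieces, so at most $3E$ orders are overproduced.

Call an order *split* if it has at least two strips. There are at most $3n_0+3P$ strips, and each of the $3n_0$ orders has at least one. Since $i\le2(i-1)$ for $i\ge2$, the split orders have at most $6P$ strips in total.

Now classify each run with a nonzero pattern by the first case that applies.

CASE 1: It contains a strip of a split order. There are at most $6P$ such runs.

CASE 2: Its pattern is impure. The run satisfies an unsplit order with one strip, so its length exceeds $M$. There are at most $57E$ such runs.

CASE 3: It contains an overproduced order. That order occurs in no other run, so there are at most $3E$ such runs.

CASE 4: It is pure, and each of its three unsplit orders has demand equal to its length. These orders belong to one copy, and their sizes sum to at most $U$ by (10). Different runs of this kind use disjoint triples. If a copy had $b$ of them, each triple would have size exactly $U$, and $J$ would have a matching. So there are at most $(b-1)GM$ such runs.

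Adding the four counts gives $bGM\le6P+60E+(b-1)GM$, which is (11). □

### 5.2 When the gap is large: an example

**Theorem 2** *There is a constant $c_0>0$ with the following property. For every sufficiently small $\epsilon>0$ there are an instance and an integer $n=\Theta(\epsilon^{-2})$ with $\rho(n)<\infty$, such that every plan with at most $(1+\epsilon)\rho(n)+c_0\epsilon^{-2}$ rolls has at least $n+c_0\epsilon^{-2}$ runs.*

*Proof* Let $b=6$ and $U=24$. The sizes in $V_3$ are $0,1,2,2,3,4$. Those in $V_1$ and $V_2$ come in three groups:

| | Group 1 | Group 2 | Group 3 |
|---|---|---|---|
| $V_1$ | 0, 1 | 10, 11 | 20, 22 |
| $V_2$ | 20, 21 | 12, 13 | 0, 2 |
| Sums of pairs | 20, 21, 21, 22 | 22, 23, 23, 24 | 20, 22, 22, 24 |

In an exact triple, the elements from $V_1$ and $V_2$ have sum between 20 and 24. This forces them into the same group. A matching would therefore contain the sum 21 either twice or not at all. But $V_3$ has exactly one element of size 3, so there is no matching.

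On the other hand, the twelve pairs in the table extend to twelve exact triples that use every element exactly twice.

Apply the construction with $G=M$, $w_g=2^g$ and $\hat w_g=g$. Condition (9) holds, because $2^{g_1}+2^{g_2}\le2^{g_3+1}$ implies $g_1,g_2\le g_3$. In the copy $(g,t)$, give each of the twelve triples weight $1/2$ and length $M+t$. For every order $j$, the vector $z_j$ is then the cover consisting of one strip of length $d_j$. Hence $\rho(n_0)\le K_0\le12M^3$, where $n_0=6M^2$.

Take $M=\lfloor1/(2880\epsilon)\rfloor$ and $n=n_0$, so that $\epsilon K_0\le M^2/240$. Choose $c_0$ so that $c_0\epsilon^{-2}\le M^2/240$ for all small $\epsilon$. A plan as in the statement has $E\le M^2/120$. By (11), it has $P\ge M^2/12\ge c_0\epsilon^{-2}$. □

**Remark 1** Theorem 1 with $k=1$ has no analogue in which demands must be met exactly. Use the same $J$ with $G=1$ and any $M$. The fractional plan above has no overproduction.

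In a plan without overproduction and with $n_0+P$ runs, the runs of Case 1 meet at most $18P$ copies. Any other copy shares no run with a different copy, since their demands differ. Such a copy needs at least $b+1$ runs: its total width is $bL$, so $b$ runs would form a matching. Therefore $P\ge M-18P$. This gives $P\ge n_0/114$, however many rolls are used.

### 5.3 The same exponent for all polynomial-time algorithms

**Theorem 3** *Fix $0<\delta<1$. Given an instance and integers $n$, $K$ and $1/\epsilon$, it is NP-hard to distinguish between the following cases:*

*(a) there is a plan with at most $n$ runs and $K$ rolls;*

*(b) there is no plan with at most $n+\epsilon^{-2+\delta}$ runs and $(1+\epsilon)K+\epsilon^{-2+\delta}$ rolls.*

*This holds even if all numbers are written in unary and $n\le\epsilon^{-2}$.*

*Proof* Let $J$ be a matching instance written in unary. We may assume that $b$ exceeds any given constant. Put $M=b^{\lceil4/\delta\rceil}$.

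Behrend's construction [5] gives, in time polynomial in $M$, a subset of $\{1,\dots,M\}$ of size $G=M^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Let $w_g=\hat w_g$ enumerate this set. Then (9) holds, and all numbers in Section 5.1 are polynomially bounded.

Take $n=n_0$, $K=K_0$ and $\epsilon=1/(240bM)$. Then $n\le\epsilon^{-2}$ and $\epsilon K_0\le GM/120$. If $J$ has a matching, (a) holds. If it has none and (b) fails, then (11) gives

$$
GM\le132\,\epsilon^{-2+\delta}=132\,(240bM)^{2-\delta}=O(M^{2-\delta/2}).
$$

This contradicts $GM=M^{2-o(1)}$ for large $b$. □

Since $n\le\epsilon^{-2}$ on these instances, a factor polylogarithmic in $n/\epsilon$ is absorbed by decreasing $\delta$. Thus Theorem 1 with $k=1$ has the best possible exponent unless P = NP.

## 6 The cutting stock problem with setup costs

Suppose now that the number of runs is unrestricted, and that each run costs $c\ge0$ in units of one roll. The cost of a plan is $\text{rolls}+c\cdot\text{runs}$. Let $Z^*$ be the least cost of a plan and $Z_{LP}$ the least cost of a fractional plan.

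**Theorem 4** *(a) Given a rational $c\ge0$ and $0<\epsilon\le1$, a plan of cost at most*

$$
(1+\epsilon)Z^*+O\!\left((1+c)\,\epsilon^{-2}\log^4(2/\epsilon)\right)
$$

*can be found in time polynomial in the input length and $1/\epsilon$.*

*For every fixed rational $c>0$, the following also hold.*

*(b) A plan of cost at most $Z_{LP}+O\big((Z^*)^{2/3}\log^{4/3}(2Z^*)\big)$ can be found in time polynomial in the input length and the total demand.*

*(c) There are instances with arbitrarily large $Z^*$ and $Z^*-Z_{LP}=\Omega\big((Z^*)^{2/3}\big)$.*

*(d) Fix $0<\delta<2/3$. Unless P = NP, no polynomial-time algorithm always finds a plan of cost at most $Z^*+O\big((Z^*)^{2/3-\delta}\big)$, even if all numbers are written in unary.*

*Proof* (a) Eisenbrand and Shmonin [8] show that a nonnegative integer combination of vectors in $\mathbb Z^r$ with entries at most $\Delta$ in absolute value can be rewritten using at most $2r\log(4r\Delta)$ of them. Applied to the vectors $(a,1)$, this gives an optimal plan whose number $n^*$ of runs is polynomially bounded.

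Apply Theorem 1 with $k=1$ for every $n$ up to that bound, and keep the cheapest plan. The plan found for $n=n^*$ has the required cost, since

$$
O\!\left(\epsilon^{-2}\log^4(2n/\epsilon)\right)\le\epsilon n+O\!\left(\epsilon^{-2}\log^4(2/\epsilon)\right).
$$

To see this inequality, treat separately $n$ above and below a large constant times $\epsilon^{-6}$.

(b) Let $\lambda$ attain $Z_{LP}$, and take

$$
n=\lceil\operatorname{runs}(\lambda)\rceil,\qquad 1/\epsilon=\big\lceil (Z^*)^{1/3}\log^{-4/3}(2Z^*)\big\rceil .
$$

Both integers are at most $Z^*+1\le(1+c)\sum_j d_j+1$, so we can try all candidates for them. Theorem 1 gives a plan of cost at most $(1+\epsilon)Z_{LP}+O(\epsilon^{-2}\log^4(2Z^*))$. This is the claimed bound.

(c) If $J$ has no matching, then (11) gives

$$
Z^*\ge K_0+cn_0+\min\{1,c\}\,GM/60.\tag{12}
$$

For the instances of Theorem 2, we have $G=M$ and $Z_{LP}\le K_0+cn_0$. Giving every order its own run shows that $Z^*\le3(K_0+cn_0)=O(M^3)$. The claim follows from (12).

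(d) Use the instances of Theorem 3. If $J$ has a matching, then $Z^*=K_0+cn_0=O(M^{3+\delta/4})$. The algorithm would then return a plan of cost at most $K_0+cn_0+O(M^{2-2\delta})$. If $J$ has no matching, then by (12) every plan costs at least $K_0+cn_0+M^{2-o(1)}$. The algorithm would therefore decide $J$ for all large $b$. □

## 7 Concluding Remarks

Imposed on variables indexed by patterns and run lengths, the single-row inequalities (1) determine the trade-off between setups and rolls up to the errors in (4). Inequalities that combine several demand constraints may still help on particular instances. By Theorems 3 and 4, they cannot lead to polynomial-time guarantees with exponents below $2$ and $2/3$, respectively, unless P = NP.

We have not determined the right logarithmic factors. Some dependence on $n$ is to be expected: with unit demands the feasibility of (CS) is bin packing, for which the recent preprint [19] shows that every constant additive error is NP-hard. We also do not know whether the exponent $1+1/k$ in Theorem 1 is tight for $k\ge2$. The strength of (R) on benchmark instances remains to be tested.

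## Appendix: Additional Proofs

*Proof of Lemma 1* At most $\nu^2$ pieces are wider than $1/\nu$. Pack them by the algorithm of [15]. Add the other pieces by first fit, one order at a time, placing as many equal pieces as possible in each step. This takes polynomial time.

If no new pattern is opened, the bound follows from [15]. Otherwise all patterns but the last are filled to more than $1-1/\nu$. Their total number is then at most $\tau/(1-1/\nu)+1\le\tau+3$. □

*Proof of Lemma 4* We first show that, given prices $\pi_h\ge0$, any cover $v$ supported on $H$ can be made simple in polynomial time without increasing $\sum_h\pi_hv_h$.

Suppose that the support has at least $s$ elements, and choose $s$ of them. By (6), their $2^s$ subset sums take at most $2n_1s+1$ values. So there are disjoint nonempty subsets $A_1,A_2$ with equal sums. They can be found by enumeration, as $2^s$ is polynomial in $n_1$. Name them so that the total price of $A_1$ is at least that of $A_2$. Subtract $\min_{h\in A_1}v_h$ from the entries in $A_1$, and add the same amount to the entries in $A_2$. The result is a cover with smaller support and no greater price. Repeat this as long as possible, and finally replace each $v_h$ by $\min\{v_h,\lceil d_j/h\rceil\}$.

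Put $N'=kn_1$, $K'=(1+\eta)^2K$ and $\gamma=\min\{\eta,1/N'\}$. Consider the linear program in nonnegative variables that minimizes $\theta$ subject to

$$
\sum_v\mu_{jv}\ge1,\qquad\sum_v\mu_{jv}v_h\le\sum_a a_j\lambda_{a,h},\qquad\operatorname{runs}(\lambda)\le\theta N',\qquad\operatorname{rolls}(\lambda)\le\theta K'.
$$

Here $j$ ranges over the orders of $I'$, $h$ over $H$, and $v$ over the simple covers of $d_j$. The dual has polynomially many nonnegative variables. It maximizes $\sum_j\sigma_j$ subject to

$$
\sigma_j\le\sum_h\pi_{jh}v_h\ \ \text{for all }j,v,\qquad\sum_j\pi_{jh}a_j\le\alpha+\beta h\ \ \text{for all }a,h,\qquad\alpha N'+\beta K'\le1 .
$$

Add the constraint $\sum_j\sigma_j\ge1+\gamma$, and run the ellipsoid method for rational polyhedra [11]. All constraints have polynomial encoding length.

At a query point, first check nonnegativity and the two explicit constraints. Then use the fully polynomial approximation schemes for the minimization and maximization knapsack problems [16], with ratio $1+\gamma/3$. For each $j$, find an approximately cheapest cover supported on $H$ and make it simple. For each $h$, find an approximately most valuable pattern. If one of these gives a violated constraint, return that constraint.

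CASE 1: At some query point no violated constraint is found. Then

$$
\sigma_j\le(1+\gamma/3)\sum_h\pi_{jh}v_h,\qquad\sum_j\pi_{jh}a_j\le(1+\gamma/3)(\alpha+\beta h)
$$

for all covers $v$ of $d_j$ supported on $H$, all patterns $a$ and all $h\in H$. If $\rho(n)\le K$, the fractional plan of Lemma 3 would give

$$
1+\gamma\le\sum_j\sigma_j\le(1+\gamma/3)\sum_{j,h}\pi_{jh}z_{jh}\le(1+\gamma/3)^2(\alpha N'+\beta K')<1+\gamma .
$$

Hence we may conclude that $\rho(n)>K$.

CASE 2: Every query point is cut off. The method then stops after polynomially many steps, and the constraints that it has used form an infeasible system. Keep only the primal columns of the generated covers and runs. The corresponding dual is feasible at the origin and has value less than $1+\gamma$. So the restricted primal has a solution with $\theta<1+\gamma$, which can be computed in polynomial time. Scale each $\mu_j$ down to a probability vector. The claimed bounds follow from $(1+\gamma)N'\le\nu$ and $(1+\gamma)K'\le(1+\eta)^3K$. □
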